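\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\RS}{RS}
\def\eps{\epsilon}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cX{\mathcal{X}}

\begin{document}

\title{A Sharp Threshold for Itemset Frequency Indicator Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  An indicator sketch summarizes a database on $d$ items so that, for
  every set of $k$ items, one can tell frequency at least $\eps$ from
  frequency at most $\eps/2$.  For constant $k \geq 2$ and small
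  constant $\eps$, this is known to take $\Theta(d \log d)$ bits.  We
  ask how large $\eps$ can be before the $\log d$ disappears.

  The answer is exactly $2/3$ for pairs, and $(2k-2)/(2k-1)$ in
  general.  The optimal size is $\Theta(d \log d)$ below this value
  and $\Theta(d)$ from it onwards.  The lower bound comes from a more
  general one: at constant accuracy, a sketch of $o(d \log d)$ bits
  can guarantee nothing about the joint distribution of $k$ items
  beyond what their separate frequencies imply.  At distance $\eta$
  below the threshold, we determine the size to within a factor of
  $O(\log\log(1/\eta))$.
\end{abstract}

\section{Introduction}

We work in the model of Liberty, Mitzenmacher, Thaler, and
Ullman~\cite{LMTU16}, which can be consulted for background and
applications.  A database $\cD$ is a list of any number of rows in
$\{0,1\}^d$.  Each row records which of $d$ items it contains.

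\begin{definition}[Frequencies and tables]
  Let $T = (i_1, \dotsc, i_k)$ be a tuple of distinct items.  Its
  \emph{table} $\mu_T$ is the distribution on $\{0,1\}^k$ of the
  entries $i_1, \dotsc, i_k$ of a uniformly random row of $\cD$.  Its
  \emph{frequency} is $f_T = \mu_T(1, \dotsc, 1)$.  The
  \emph{marginals} of a table are the means of its $k$ coordinates.
\end{definition}

\begin{definition}[Indicator sketches]
  An \emph{indicator sketch} of size $s$ consists of a randomized
  encoder, which maps $\cD$ to $s$ bits, and a decoder, which answers
  queries $T$ of size $k$ from those bits.  The required answer is YES
  when $f_T \geq \eps$ and NO when $f_T \leq \eps/2$.  On every
  database, all the answers must be simultaneously correct with
  probability at least $3/4$.  We write $S_k(d, \eps)$ for the least
  possible size.
\end{definition}

Price~\cite{Pri14} proved that $S_2(d, \eps) = \Omega(d \log d)$ for
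every constant $\eps \leq 1/8$.  This cannot continue all the way to
$\eps = 1$, so where does it stop?  For constant $k$ and $\eps$, two
simple sketches compete:
\begin{itemize}
\item A sample of $O(\log d)$ rows always works, and costs $O(d \log
  d)$ bits.
\item With $d$ bits we can mark the items of frequency at least
  $\eps$, and answer YES when all of $T$ is marked.  Such a $T$ has
  $f_T \geq 1 - k(1-\eps)$, so this works whenever $\eps$ exceeds
  \[
  \eps_k := \frac{2k-2}{2k-1}.
  \]
\end{itemize}

The second sketch stores nothing about which items occur together.
We show that for every constant $\eps < \eps_k$, however close to
$\eps_k$, the first is already optimal.

\begin{theorem}\label{thm:main}
  Fix $k \geq 2$ and $0 < \eps \leq 1$.  Then
  \[
  S_k(d, \eps) =
  \begin{cases}
    \Theta(d \log d) & \text{if } \eps < \eps_k,\\
    \Theta(d) & \text{if } \eps \geq \eps_k.
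  \end{cases}
  \]
  More generally, replace $\eps$ and $\eps/2$ by any constants $1 \geq
  \alpha > \beta \geq 0$.  The optimal size is $\Theta(d \log d)$ if
  $1 - \beta < k(1-\alpha)$, and $\Theta(d)$ otherwise.
\end{theorem}

The proof in~\cite{Pri14} hides a permutation in the matrix of answers
and then recovers it.  For pairs and $\eps > 1/2$, the required
answers contain neither a large permutation matrix nor the complement
of one (Lemma~\ref{l:noperm}), so that approach cannot reach $\eps_2 =
2/3$.  We use concentration of measure instead, to show that any one
sketch is correct for very few databases.  The argument applies to any
question about tables.

\begin{theorem}\label{thm:tables}
  Fix $k \geq 2$ and two tables $P \neq Q$ with rational entries and
  the same marginals.  Fix $\delta > 0$ smaller than their total
  variation distance.  A sketch that distinguishes $\mu_T = P$ from
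  $\norm{\mu_T - Q}_{TV} \leq \delta$ for all $T$ simultaneously needs
  $\Omega(d \log d)$ bits, even on databases with $O(\log d)$ rows.
\end{theorem}

In the other direction, $O(d)$ bits store all marginals to any
constant accuracy.  So Theorem~\ref{thm:tables} also locates the
threshold for estimation problems.

\begin{corollary}\label{cor:est}
  Fix $k \geq 2$ and $\eps > 0$.
  \begin{enumerate}
  \item Estimating every $f_T$ to within $\pm\eps$ takes $\Theta(d
    \log d)$ bits if $\eps < \frac{k-1}{2k}$, and $\Theta(d)$ bits if
    $\frac{k-1}{2k} < \eps < \frac12$.
  \item Estimating all inner products among $d$ unit vectors to within
    $\pm\eps$ takes $\Omega(d \log d)$ bits whenever $\eps < 1$, even
    in dimension $O(\log d)$.
  \end{enumerate}
\end{corollary}

We next ask how quickly the $\log d$ fades as $\eps$ approaches
$\eps_k$.  Its coefficient decays only logarithmically in the
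distance.

\begin{theorem}\label{thm:window}
  For each $k \geq 2$ there is an $\eta_0 > 0$ such that, for all $d
  \geq 2k$ and $0 < \eta \leq \eta_0$,
  \[
  \Omega\left(d + \frac{d \log d}{\log(1/\eta) \log\log(1/\eta)}\right)
  \leq S_k(d, \eps_k - \eta) \leq
  O\left(d + \frac{d \log d}{\log(1/\eta)}\right).
  \]
  The implied constants depend only on $k$.
\end{theorem}

We leave the factor of $\log\log(1/\eta)$ open.  It is connected to
Ruzsa--Szemer\'edi graphs.  Let $\RS_c(n)$ be the largest $t$ such
that some graph on $n'$ vertices, $1 \leq n' \leq n$, is an
edge-disjoint union of $t$ induced matchings with at least $cn'$ edges
each.

\begin{theorem}\label{thm:rs}
  Fix $k \geq 2$ and let $c = 1/(2000k^2)$.  If $0 < \eta \leq c /
  (\RS_c(2d) \log d)$, then $S_k(d, \eps_k - \eta) = O(d)$.
\end{theorem}

Together, Theorems~\ref{thm:window} and~\ref{thm:rs} give $\RS_c(n)
\geq n^{\Omega(1/\log\log n)}$.  This is the rate of the construction
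of Fischer et al.~\cite{FLN02}; see also~\cite{FHS17}.  Removing the
$\log\log(1/\eta)$ from our lower bound, for all $d$ and $\eta$, would
raise that rate to $n^{\Omega(1)}$.

The closest earlier results are aimed at small $\eps$.
Besides~\cite{Pri14}, there is the bound $\Omega(kd\log(d/k)/\eps)$
of~\cite[Theorem~15]{LMTU16} for $k \geq 3$.  Its statement has no
explicit upper limit on $\eps$, but the one-bit sketch above shows
that it must be read with one.  Chierichetti et al.~\cite{CGK26} give
an elementary $\Omega(d^2)$ bound for estimating itemsets of all sizes
to within $0.05$.  Alon and Klartag~\cite{AK17} prove tight bounds for
inner products with $d^{-0.49} \leq \eps \leq 0.1$, and
Corollary~\ref{cor:est} extends their constant-error lower bound to
every nontrivial error.  We know of no earlier work that locates the
thresholds above.  Our tools have well-known sources.  Dense subsets
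of the cube contain nearly antipodal points by a theorem of
Kleitman~\cite{Kle66}, and the analogous fact on the sphere underlies
the graphs of~\cite{FLS04}.  We also use a large-alphabet Sauer
lemma~\cite{DSS15}, min-wise hashing~\cite{Bro97}, and ball
growing~\cite{Awe85}.

\section{Notation}

Logarithms are in base $2$, and $[n] = \{1, \dotsc, n\}$.  The
\emph{density} of a subset of a finite set is the fraction of elements
that it contains.  We write $Z_i$ for the set of rows that lack item
$i$, and $\nu(Z)$ for the density of a set $Z$ of rows.  Thus $1 - f_T
= \nu(\bigcup_{i \in T} Z_i)$.

Given a scheme of size $s$ and a finite family of databases, we can
fix the coins so that the scheme succeeds on at least $3/4$ of the
family.  Hence some single $s$-bit string gives correct answers for at
least a $2^{-s-1}$ fraction of the family.  We call such a string
\emph{popular}.

We use two standard concentration inequalities~\cite{BLM13}.  Each
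bounds both $\Pr[D \geq \E D + u]$ and $\Pr[D \leq \E D - u]$ for $u
\geq 0$.  If $D$ is an $L$-Lipschitz function of a standard Gaussian
vector, the bound is $e^{-u^2/(2L^2)}$.  If $D$ is a function of a
uniform word of length $m$, and is $1$-Lipschitz in Hamming distance,
the bound is $e^{-2u^2/m}$.  The second has the following familiar
consequence.

\begin{lemma}\label{l:blowup}
  Let $\Sigma$ be finite, and let $A \subseteq \Sigma^m$ have density
  at least $e^{-\lambda^2 m/2}$, where $\lambda > 0$.  Then all but an
  $e^{-\lambda^2 m/2}$ fraction of $\Sigma^m$ is within Hamming
  distance $\lambda m$ of $A$.
\end{lemma}

\begin{proof}
  Let $D$ be the distance to $A$.  The lower tail at $u = \E D$ gives
  $\E D \leq \lambda m/2$.  Now apply the upper tail at $u = \lambda
  m/2$.
\end{proof}

\section{Proofs}

\subsection{Pairs}

The lower bound for $k = 2$ has a short direct proof, which we give
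first because it shows the main idea.

\begin{lemma}\label{l:pairs}
  For every constant $0 < \eps < 2/3$, we have $S_2(d, \eps) =
  \Omega(d \log d)$.
\end{lemma}

\begin{proof}
  Since $\eps < 2/3$, there is a rational $p \geq \max(\eps, 1/2)$ for
  which $\lambda := \eps/2 - (2p-1)$ is positive.  Let $m = \lfloor
  \log(d/2) \rfloor$.  Every item will carry a word in $\{0,1\}^m$.
  There is one \emph{reference} item for each word.  The other items,
  at least $d/2$ of them, are \emph{free} and carry arbitrary words.

  For each $(t, b) \in [m] \times \{0,1\}$, make a row that lacks
  exactly the items whose word has $b$ in position $t$.  Duplicate
  these rows equally and add all-ones rows, so that the all-ones rows
  form a $2p-1$ fraction of the database.  Two items whose words are
  at distance $\Delta$ then have joint frequency
  \[
  p - (1-p)\Delta/m.
  \]
  The required answer is therefore YES if $\Delta = 0$, and NO if
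  $\Delta \geq (1 - 2\lambda)m$.

  Fix a popular string for this family.  For a free item $i$, let
  $A_i$ be the set of words that $i$ carries in the databases for
  which the string is correct.  No $x, x' \in A_i$ are at distance
  $(1-2\lambda)m$ or more, since the query consisting of $i$ and the
  reference item for $x$ would need both answers.  So a word and its
  complement cannot both be within $\lambda m$ of $A_i$.  For large
  $m$, Lemma~\ref{l:blowup} shows that $A_i$ has density below
  $e^{-\lambda^2 m/2}$.  Multiplying over the free items gives
  $2^{-s-1} \leq e^{-\lambda^2 md/4}$, so $s = \Omega(d \log d)$.
\end{proof}

Between $1/2$ and $2/3$, this bound holds even though the required
answers cannot form a large permutation pattern.

\begin{lemma}\label{l:noperm}
  Let $\eps > 1/2$.  Suppose that for items $a_1, \dotsc, a_r, b_1,
  \dotsc, b_r$, one answer is required on all pairs $\{a_i, b_i\}$,
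  and the other on all pairs $\{a_i, b_j\}$ with $i \neq j$.  Then $r
  \leq \max(8, 1/(\eps^2 - \eps/2))$.
\end{lemma}

\begin{proof}
  For a random row, let $u$, $v$, and $w$ be the fractions of indices
  $i$ for which it contains $a_i$, $b_i$, and both, respectively.  If
  the pairs $\{a_i, b_i\}$ require YES, then $\eps^2 \leq \E w^2 \leq
  1/r + \eps/2$.  If they require NO, note that $u + v \leq 1 + w$,
  and so $uv \leq (1+w)^2/4 \leq (1 + 3w)/4$.  Taking expectations
  gives $\eps(1 - 1/r) \leq 1/4 + 3\eps/8$, which forces $r < 8$.
\end{proof}

\subsection{Larger itemsets}

Replacing one item of a frequent itemset by another frequent item
lowers the frequency by at most $1 - \eps$.  For $\eps > 2/3$ this
cannot turn YES into NO.  To reach $\eps_k$ we must therefore vary
several items at once while keeping the sketch fixed.

The next lemma lets us do so.  The counting step in its proof is the
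Sauer lemma of Daniely, Schapira, and Shahaf~\cite{DSS15};
see~\cite{HMMS26} for related bounds.  We include the argument, and
add an averaging step that makes the $k$ factors equal.

\begin{lemma}\label{l:cube}
  Let $k \geq 2$, $\abs{\cX} = M \geq 2$, and $N \geq (2M)^{4k}$.
  Suppose that $\cF \subseteq \cX^N$ has size at least $(2\rho M)^N$,
  where $\rho > 0$.  Then there is an $A \subseteq \cX$ of density at
  least $\rho^k/2$ such that the projection of $\cF$ onto some $k$
  coordinates contains $A^k$.
\end{lemma}

\begin{proof}
  Let $\ell = \lfloor \rho M \rfloor$.  A \emph{cube} of $\cF$ is a
  set $I \subseteq [N]$, together with sets $A_i \subseteq \cX$ of
  size $\ell+1$ for $i \in I$, such that the projection of $\cF$ onto
  $I$ contains $\prod_{i \in I} A_i$.  The empty cube counts when
  $\cF$ is nonempty.  We claim that for every length $N$ and every
  family,
  \begin{equation}\label{e:sauer}
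    \abs{\cF} \leq \sum_{\text{cubes of } \cF} \ell^{N - \abs{I}},
  \end{equation}
  where $0^0 = 1$.  This is clear for $N = 0$.  For $N > 0$, let
  $\cF'$ be the set of prefixes of length $N-1$.  For each $C
  \subseteq \cX$ of size $\ell+1$, let $\cF_C$ be the set of prefixes
  that extend to a word of $\cF$ by every symbol of $C$.  A prefix
  with $e$ extensions satisfies $e \leq \ell + \binom{e}{\ell+1}$, so
  \[
  \abs{\cF} \leq \ell \abs{\cF'} + \sum_C \abs{\cF_C}.
  \]
  Each cube of $\cF'$ is a cube of $\cF$.  Each cube of $\cF_C$
  becomes one on adding the factor $C$ in coordinate $N$.  These cubes
  are all distinct, so~\eqref{e:sauer} follows by induction.

  Let $r = k^2 M^k$.  Our assumption on $N$ gives $r \leq 2N^{1/4}$
  and $M + \log N \leq 2N^{1/4}$.  The number of cubes with $\abs{I} <
  r$ is thus at most $(N 2^M)^r \leq 2^{4\sqrt{N}} < 2^N$.  If there
  were no other cubes, \eqref{e:sauer} would give $\abs{\cF} < (2\rho
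  M)^N$.  So some cube has $r$ factors.

  Choose $k$ of its coordinates at random without replacement, and let
  $A$ be the intersection of their factors.  A symbol that lies in a
  $\pi$ fraction of the $r$ factors belongs to $A$ with probability at
  least $\pi^k - \binom{k}{2}/r$.  By convexity, the expected density
  of $A$ is at least
  \[
  \left(\frac{\ell+1}{M}\right)^k - \frac{1}{2M^k}
  \geq \frac12 \left(\frac{\ell+1}{M}\right)^k \geq \frac{\rho^k}{2}.
  \qedhere
  \]
\end{proof}

A \emph{gadget} over $\cX$ is a database whose columns are indexed by
$\cX \times [k]$.  The table of $a \in \cX^k$ is the table of the
columns $(a_1, 1), \dotsc, (a_k, k)$.  We call the gadget
\emph{$B$-hard} for a problem if, for every $A \subseteq \cX$ of
density at least $2^{-B}$, there are two tuples in $A^k$ whose tables
require different answers.

\begin{lemma}\label{l:gadget}
  Suppose that a problem has a $B$-hard gadget with $\abs{\cX} = M
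  \geq 2$, and that $N := \lfloor d/k \rfloor \geq (2M)^{4k}$.  Then
  every sketch for the problem has size $s \geq N(B/k - 2)$.
\end{lemma}

\begin{proof}
  For $x \in \cX^N$, form a database with items $(i, j) \in [N] \times
  [k]$, where item $(i, j)$ is a copy of column $(x_i, j)$ of the
  gadget.  Pad it to $d$ items with zero columns.  Let $\cF$ be the
  set of $x$ for which a fixed popular string is correct.  Then
  $\abs{\cF} \geq 2^{-s-1} M^N$, so Lemma~\ref{l:cube} applies with
  $\rho = 2^{-1-(s+1)/N}$.  It gives a set $A$ and coordinates $i_1,
  \dotsc, i_k$.

  The string gives a single answer to the query $((i_1, 1), \dotsc,
  (i_k, k))$, and this answer is acceptable for the table of every
  tuple in $A^k$.  Since the gadget is $B$-hard, we must have
  $\rho^k/2 < 2^{-B}$.  That is, $1 + k + k(s+1)/N > B$, which implies
  the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tables}]
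  Let $q \geq 2$ be a common denominator for $P$ and $Q$.  Choose maps
  $u, v : [q] \to \{0,1\}^k$ that send the uniform distribution to $P$
  and $Q$, respectively.  The marginals agree, so the coordinate
  functions $u_j$ and $v_j$ take the value $1$ equally often.  Hence
  $v_j = u_j \circ \tau_j$ for some permutation $\tau_j$ of $[q]$.

  Let $\Sigma$ be the set of permutations of $[q]$, and let $\cX =
  \Sigma^m$.  The gadget has rows $(t, b) \in [m] \times [q]$, and the
  entry of column $(x, j)$ in row $(t, b)$ is
  \[
  u_j(x_t(b)).
  \]
  Every constant tuple $(x, \dotsc, x)$ has table $P$.  Write $\tau_j
  z = (\tau_j \circ z_1, \dotsc, \tau_j \circ z_m)$.  Then every tuple
  of the form $(\tau_1 z, \dotsc, \tau_k z)$ has table $Q$.

  Set $\lambda = \delta/k$ and $B = \lambda^2 m/2$, and suppose that
  $m$ is large enough that $k e^{-B} < 1$.  Let $A \subseteq \cX$ have
  density at least $2^{-B}$.  If $z$ is uniform in $\cX$, then so is
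  each $\tau_j z$.  By Lemma~\ref{l:blowup} and a union bound, there
  is a $z$ such that each $\tau_j z$ is within distance $\lambda m$ of
  some $a_j \in A$.  Replacing every $\tau_j z$ by $a_j$ affects at
  most a $k\lambda = \delta$ fraction of the rows.  So the table of
  $(a_1, \dotsc, a_k)$ is within $\delta$ of $Q$.  As $A^k$ also
  contains a constant tuple, the gadget is $B$-hard.

  Take the largest $m$ with $(2 (q!)^m)^{4k} \leq \lfloor d/k
  \rfloor$.  Then $m = \Theta(\log d)$, and Lemma~\ref{l:gadget} gives
  the bound $\Omega(d \log d)$ on databases with $qm$ rows.
\end{proof}

\subsection{The threshold}

We now give a sketch that works at and just below the threshold.  In
the next two lemmas, YES is required at frequency at least $\alpha$
and NO at frequency at most $\beta$, where
\[
\alpha = 1 - \sigma < 1, \qquad \beta = 1 - k\sigma + \xi, \qquad
0 \leq \xi \leq \sigma/144.
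\]
Call item $i$ \emph{borderline} if $\sigma - \xi \leq \nu(Z_i) \leq
\sigma$.  Two borderline items are \emph{close} if $\nu(Z_i
\mathbin{\triangle} Z_j) \leq 2\xi$, and \emph{far} if $\nu(Z_i \cap
Z_j) \leq \xi$.

\begin{lemma}\label{l:closefar}
  A sketch that tells close pairs from far pairs can answer all
  queries of size $k$, at the cost of $2d$ more bits.
\end{lemma}

\begin{proof}
  Record for each item whether $\nu(Z_i)$ lies above, inside, or below
  the interval $[\sigma - \xi, \sigma]$.  If some item of $T$ lies
  above, then $f_T < \alpha$ and we answer NO.  If none lies above and
  one lies below, then $1 - f_T < k\sigma - \xi$.  In that case $f_T >
  \beta$ and we answer YES.

  Otherwise all of $T$ is borderline.  Take any two of its items, $i$
  and $j$.  If $f_T \geq \alpha$, then $\nu(Z_i \cup Z_j) \leq
  \sigma$, so they are close.  If $f_T \leq \beta$, then
  \[
  k\sigma - \xi \leq 1 - f_T \leq k\sigma - \nu(Z_i \cap Z_j),
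  \]
  so they are far.
\end{proof}

\begin{lemma}\label{l:minhash}
  Close pairs can be told from far pairs using
  \[
  O\left(\frac{d}{\sigma}\left(1 + \frac{\log d}{\log(\sigma/\xi)}\right)\right)
  \]
  bits, and using $O(d/\sigma)$ bits when $\xi = 0$.
\end{lemma}

\begin{proof}
  In one trial, draw independent uniform rows, and for each borderline
  item $i$ let $h(i)$ be the first time that a row of $Z_i$ is drawn.
  Then $\E h(i) \leq 2/\sigma$, and
  \[
  \Pr[h(i) = h(j)] = \frac{\nu(Z_i \cap Z_j)}{\nu(Z_i \cup Z_j)}.
  \]
  So guessing ``close'' exactly when $h(i) = h(j)$ errs with
  probability at most $3\xi/\sigma$ on any close or far pair.  The
  majority of $R$ independent trials errs with probability at most
  $2^R (3\xi/\sigma)^{R/2} \leq (\xi/\sigma)^{R/4}$.  Let $R$ be the
  least odd number that makes this at most $1/d^2$.

  Store all the values $h(i)$ in unary.  The chance that some pair is
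  misjudged is below $1/2$, and the chance that the total length
  exceeds $4dR/\sigma$ is at most $1/2$.  The encoder can check both
  events, and it repeats until neither occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We prove the statement for $\alpha$ and $\beta$.  The first
  statement follows, since $1 - \eps/2 < k(1-\eps)$ exactly when $\eps
  < \eps_k$.

  Sampling gives $O(d \log d)$ by Hoeffding's inequality and a union
  bound.  For a linear lower bound, consider the one-row databases
  that contain items $1, \dotsc, k-1$.  The answers determine the
  other $d - k + 1$ entries, so $s \geq d - k$.

  If $1 - \beta > k(1-\alpha)$, it suffices to mark the items of
  frequency at least $\alpha$.  If $1 - \beta = k(1-\alpha)$, then
  Lemmas~\ref{l:closefar} and~\ref{l:minhash} with $\xi = 0$ give a
  sketch of size $O(d)$.

  Finally, suppose that $1 - \beta < k(1-\alpha)$.  Choose a rational
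  $p \in (\alpha, 1)$ with $k(1-p) \geq 1 - \beta$.  Let $Q$ be the
  table in which all $k$ bits are equal, with mean $p$.  To define
  $P$, lay $k$ arcs of length $1-p$ end to end around a circle of
  length $1$.  Pick a uniform point of the circle, and let bit $j$ be
  $0$ exactly when the point is in arc $j$.  Both tables are rational
  and have all marginals equal to $p$.  The table $P$ has frequency
  $\max(0, 1 - k(1-p)) \leq \beta$, so it requires NO.  Every table
  within $p - \alpha$ of $Q$ requires YES.  Theorem~\ref{thm:tables}
  now gives $\Omega(d \log d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
  For the first part, sampling gives $O(d \log d)$, and one-row
  databases give $\Omega(d)$ when $\eps < 1/2$.  Take $P$ and $Q$ as
  in the last proof, with $p = (k-1)/k$.  Their frequencies are $0$
  and $p$.  If $2\eps < p$, an estimator distinguishes $P$ from a
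  neighborhood of $Q$, and Theorem~\ref{thm:tables} applies.

  For the linear upper bound, recall the Fr\'echet bounds~\cite{Fre35}
  \[
  \max\Big(0,\ 1 - \sum_{i \in T} \nu(Z_i)\Big) \leq f_T \leq
  1 - \max_{i \in T} \nu(Z_i).
  \]
  With $z = \max_{i \in T} \nu(Z_i)$, this interval has length at most
  $\min(1 - z, (k-1)z) \leq (k-1)/k$.  If $\eps > \frac{k-1}{2k}$, we
  store each $\nu(Z_i)$ to a small enough constant accuracy and report
  the midpoint computed from these values.

  For the second part, turn the columns of an $n$-row database into
  unit vectors with entries $\pm 1/\sqrt{n}$.  Let $P$ be the table of
  two equal uniform bits, and $Q$ that of two opposite uniform bits.
  Table $P$ gives inner product $1$, while tables within $\delta$ of
  $Q$ give at most $-1 + 2\delta$.  Apply Theorem~\ref{thm:tables}
  with $\delta < 1 - \eps$.
\end{proof}

\subsection{Near the threshold}

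From now on $\eps = \eps_k - \eta$, and implied constants depend only
on $k$.  The parameters of Lemma~\ref{l:closefar} become
\[
\sigma = 1 - \eps = \frac{1}{2k-1} + \eta, \qquad
\xi = \frac{\eps}{2} - (1 - k\sigma) = \Big(k - \frac12\Big)\eta.
\]

The gadget of Theorem~\ref{thm:tables} tolerates perturbations of
relative size $O(\eta)$, which is too little for
Theorem~\ref{thm:window}.  However, $k\sigma$ is bounded below $1$, so
$k$ disjoint sets of measure $\sigma$ leave room for gaps between
them.  In Gaussian space, a perturbation of size $\theta$ crosses such
a gap with probability only $e^{-\Omega(1/\theta^2)}$.  We can
therefore afford $\theta^2 = \Theta(1/\log(1/\eta))$.

\begin{proof}[Proof of Theorem~\ref{thm:window}]
  For small $\eta_0$, the upper bound follows from
  Lemmas~\ref{l:closefar} and~\ref{l:minhash}.  For the lower bound,
  let
  \[
  \Lambda = \frac{\log d}{\log(1/\eta)\log\log(1/\eta)}.
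  \]
  We already know that $s \geq d - k$.  So we may assume that
  $\Lambda$ exceeds a large constant, and must show that $s =
  \Omega(d\Lambda)$.

  Let $\gamma$ be the standard Gaussian measure on $\mathbb{C}$, so
  that $\gamma\{\abs{w} \geq u\} = e^{-u^2}$, and let $\omega =
  e^{2\pi \mathrm{i}/k}$.  Fix $\sigma_0$ strictly between $1/(2k-1)$
  and $1/k$, and take $\eta_0$ small enough that $\sigma \leq
  \sigma_0$.  The open sector $\{w \neq 0 : \abs{\arg w} < \pi/k\}$
  has measure $1/k$, so it contains a compact set $W_0$ of measure at
  least $\sigma_0$.  The $k$ rotations $\omega^j W_0$ are disjoint and
  compact.  They are thus at mutual distance at least some $\kappa >
  0$ that depends only on $k$.  Choose $W \subseteq W_0$ with
  $\gamma(W) = \sigma - \eta/(4k)$.

  Define $\theta > 0$ and $q$ by
  \[
  e^{-\kappa^2/(4\theta^2)} = \frac{\eta}{2k^2}, \qquad
  q = \lceil 6\pi/\theta \rceil.
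  \]
  Let $m$ be the largest integer with $(2q^m)^{4k} \leq \lfloor d/k
  \rfloor$, and let $B = \theta^2 m/(36\pi)$.  We have $\theta^2 =
  \Theta(1/\log(1/\eta))$ and $\log q = \Theta(\log\log(1/\eta))$.
  Since $\Lambda$ is large, $m = \Theta(\log d/\log q)$.  Hence $B =
  \Theta(\Lambda)$, and we may assume that $B \geq 4k$.  By
  Lemma~\ref{l:gadget}, it is enough to build a $B$-hard gadget over a
  set of size $q^m$.

  Let $\cX \subset \mathbb{C}^m$ consist of the unit vectors whose
  coordinates are $q$th roots of unity divided by $\sqrt{m}$.  We
  first describe a random row.  Draw $g_1, \dotsc, g_m$ independently
  from $\gamma$, and write $G(x) = \sum_t g_t x_t$.  For $x \neq 0$,
  the variable $G(x)/\norm{x}_2$ has law $\gamma$.  The row has a $0$
  in column $(x, j)$ exactly when $G(x) \in W$.  Every constant tuple
  then has frequency
  \begin{equation}\label{e:yes}
    1 - \gamma(W) = \eps + \eta/(4k).
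  \end{equation}

  Let $A \subseteq \cX$ have density at least $2^{-B}$.  We claim that
  there are $y \in \mathbb{C}^m$ and $a_1, \dotsc, a_k \in A$ with
  \begin{equation}\label{e:orbit}
    \norm{a_j - \omega^j y}_2 \leq \theta \quad \text{for all } j \in [k].
  \end{equation}
  Let $\zeta \in \mathbb{R}^m$ be a standard Gaussian vector, let
  $\Phi$ be the normal distribution function, and put $y_t = e^{2\pi
    \mathrm{i} \Phi(\zeta_t)}/\sqrt{m}$.  The phases of $y$ are
  independent and uniform.  Since $\Phi' \leq 1/\sqrt{2\pi}$, the
  distance $D(y)$ from $y$ to $A$ is a $\sqrt{2\pi/m}$-Lipschitz
  function of $\zeta$.  Each of its tails at deviation $\theta/3$
  therefore has probability at most $e^{-B}$.

  Rounding the phases of $y$ down to multiples of $2\pi/q$ gives a
  uniform element of $\cX$ within distance $2\pi/q \leq \theta/3$ of
  $y$.  So $\Pr[D(y) \leq \theta/3] \geq 2^{-B} > e^{-B}$, which
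  forces $\E D(y) \leq 2\theta/3$.  It follows that $\Pr[D(y) >
  \theta] \leq e^{-B} < 1/k$.  Each $\omega^j y$ has the same law as
  $y$, so a union bound proves~\eqref{e:orbit}.

  Suppose that $G(a_j)$ and $G(a_l)$ both lie in $W$, where $j \neq
  l$.  Then $G(\omega^{-j} a_j)$ and $G(\omega^{-l} a_l)$ lie in
  different rotations of $W_0$, so
  \[
  \abs{G(\omega^{-j} a_j - \omega^{-l} a_l)} \geq \kappa.
  \]
  By~\eqref{e:orbit}, the argument of $G$ has norm at most $2\theta$.
  This event thus has probability at most $e^{-\kappa^2/(4\theta^2)} =
  \eta/(2k^2)$.  By inclusion--exclusion, the frequency of $(a_1,
  \dotsc, a_k)$ is at most
  \begin{equation}\label{e:no}
    1 - k\gamma(W) + \binom{k}{2}\frac{\eta}{2k^2}
    \leq 1 - k\sigma + \frac{\eta}{2}
    \leq \frac{\eps}{2} - \eta.
  \end{equation}

  The random row takes finitely many values.  So some finite database
  has a row distribution within total variation distance $\eta/(4k)$
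  of its law.  By~\eqref{e:yes} and~\eqref{e:no}, that database is a
  $B$-hard gadget.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
  Let $\xi' = 9\xi \log d$.  We have $\sigma \geq 1/(2k)$, $\xi \leq
  k\eta$, and $\RS_c(2d) \geq 1$.  The assumption on $\eta$ then gives
  $\xi \leq \sigma/144$ and $\xi' < \sigma/2$.  By
  Lemma~\ref{l:closefar}, we need only tell close pairs from far
  pairs.

  We first cover the graph of close pairs by clusters.  While
  borderline items remain, pick one of them, $v$, and consider balls
  around $v$ in the graph on the remaining items.  There is an $r \leq
  \log d$ for which the ball of radius $r+1$ is at most twice as large
  as the ball of radius $r$.  Record the larger ball as a
  \emph{cluster} with center $v$, and delete the smaller one.  The
  sizes of the clusters sum to at most $2d$.  Every close pair lies in
  a common cluster, namely the one recorded when the first of the two
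  is deleted.

  An item $i$ in the cluster of $v$ has $\nu(Z_i \mathbin{\triangle}
  Z_v) \leq 2\xi(\log d + 1)$.  So if two far items lie in clusters
  with centers $v$ and $v'$, then
  \begin{equation}\label{e:adj}
    \nu(Z_v \cap Z_{v'}) \leq \xi'.
  \end{equation}
  Call two clusters \emph{adjacent} when their centers
  satisfy~\eqref{e:adj}.  No cluster is adjacent to itself.  Color the
  clusters properly with positive integers, and let each item store,
  in unary, the colors of the clusters that contain it.  Close items
  share a color and far items do not.

  We claim that every family of clusters has an independent subfamily
  with at least a $\sigma/4$ fraction of its total size.  Given this,
  we remove such subfamilies repeatedly and give them the colors $1,
  2, \dotsc$ in turn.  The uncolored size decays geometrically, so the
  sketch takes $O(d/\sigma) = O(d)$ bits.

  Suppose that the claim fails for some family.  Replace each of its
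  clusters by as many nonadjacent twins as the cluster has items.
  This gives a graph on $n \leq 2d$ vertices whose independent sets
  all have size below $\sigma n/4$.  For a row $b$, let $U_b$ be the
  set of vertices whose center $v$ has $b \in Z_v$, and let $M_b$ be a
  maximal matching inside $U_b$.  The unmatched vertices of $U_b$ are
  independent.  For uniform $b$ we have $\E\abs{U_b} \geq \sigma n/2$,
  and hence $\E\abs{M_b} \geq \sigma n/8$.

  Draw $t = \lfloor 1/(2\xi') \rfloor$ rows independently.  From the
  matching of each draw, delete the edges that lie inside the set
  $U_b$ of any other draw.  What remains are edge-disjoint matchings,
  each induced in their union.  By~\eqref{e:adj}, an edge survives
  with probability at least $1/2$, so in some outcome at least $\sigma
  nt/16$ edges survive.  No matching has more than $n/2$ edges.
  Therefore at least $\sigma t/16$ of the matchings keep at least
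  $\sigma n/32 \geq cn$ edges.  Since $t \geq 1/(4\xi')$, we obtain
  \[
  \RS_c(2d) \geq \frac{\sigma t}{16}
  \geq \frac{1}{1152 k^2 \eta \log d}
  > \frac{c}{\eta \log d},
  \]
  contrary to the assumption on $\eta$.
\end{proof}

\end{document}
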